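# Linear Regression Games on Finite Samples: When Does the Causal Equilibrium Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Shanmugam and Dhurandhar [1] showed that a regression game between two environments, played on an $\ell_\infty$ ball, can have the causal predictor as a Nash equilibrium. Their players know the population risks. We ask whether this equilibrium survives when each player has only $N$ samples. Let $\Sigma_1,\Sigma_2$ be the covariances of the $p$ causal features. In fixed dimension, we prove that it survives for all causal coefficients if and only if every principal minor of $\Sigma_2\Sigma_1^{-1}$ is positive. When $p$ is proportional to $N$ and the data are Gaussian, we find the sharp sample size threshold and the exact risk. The threshold can be an arbitrarily large multiple of $p$, even for uncorrelated features. Finally, we show that a vanishing penalty on the players' disagreement restores consistency for all $\Sigma_1,\Sigma_2$.

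## 1 Introduction

A pneumonia detector trained on radiographs from several hospitals can learn to recognize the hospital instead of the disease [2]. Invariant risk minimization (IRM) [3] tries to prevent such failures by keeping only those relationships on which the training environments agree.

The constrained linear regression game (C-LRG) of [1] is a simple way to enforce agreement. Two environments each choose a bounded weight vector, and both are scored on the sum. For uncorrelated features, a coefficient is cancelled if the environments disagree on its sign, and otherwise the smaller of the two values wins. Causal coefficients pass through unchanged because the environments agree on them *exactly*.

On samples there is no exact agreement. The environments contest every causal coefficient, and an arbitrarily small disagreement drives one player to the boundary. One might expect this to cost only a constant factor in variance. We determine what it does cost.

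- **Consistency (Theorem 1).** The causal equilibrium survives for all causal coefficients exactly when $\Sigma_2\Sigma_1^{-1}$ is a P-matrix. In a two-feature example satisfying the assumptions of [1], the zero predictor is the *only* empirical equilibrium with probability at least $1/2-o(1)$.
- **Sample size (Theorem 2).** This is our main result. The critical sample size is the spectral radius of an explicit $2\times2$ matrix $V$. Above it, exactly one equilibrium is faithful to the causal signs, and its risks in the two environments are asymptotically $(I-V/N)^{-1}(\sigma_1^2,\sigma_2^2)^{\mathsf T}$. At or below it, no such equilibrium has bounded risk.
- **Repair (Theorem 3).** In the exact recovery setting of [1], best response learning in a slightly penalized game converges to pooled least squares on the causal features.

## 2 Related Work

Ensemble games were introduced in [4] and constrained in [1]. The guarantees in [1] concern population risks, and we know of no earlier sampling theory for the equilibria of C-LRG. The closest observation is that of Kamath et al. [5], who showed that the exact constraints of IRM are fragile under sampling. A relaxed version of IRM has sample complexity bounds [6]. Other invariance objectives give sample-efficient estimators by combinatorial search [7], and the general problem is NP-hard [8]. Our question concerns the game itself.

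We rely on the theory of linear complementarity problems [9]. This includes the characterizations of P-matrices in [10, 11] and the homotopy argument of [12]. Our counting identity is the sign labelling of complementary bases due to Stickney and Watson [13], and Saigal [14] used such averaging for random complementarity problems. King and Rockafellar [15] derived limit laws for sampled generalized equations that are stably solvable. The positive half of Theorem 1 is of that kind.

In high dimension, Akjouj et al. [16] describe the solutions of random complementarity problems from ecology by message passing, under a norm bound that forces uniqueness. Ros et al. [17] count equilibria of related models by Kac–Rice and replica calculations. Our Lemma 1 is also a Kac–Rice formula. We use it without evaluating the expected determinant, and we prove existence and uniqueness all the way to the threshold.

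## 3 Background, Problem Formulation, and Approach

### 3.1 Constrained Linear Regression Games

Environment $e\in\{1,2\}$ has risk $R_e(w)=\mathbb E(Y_e-w^{\mathsf T}X_e)^2$. In C-LRG it chooses $w_e\in\mathcal W=\{w:\|w\|_\infty\le w^{\sup}\}$ to minimize $R_e(w_1+w_2)$. An *equilibrium predictor* is the sum $\bar w=w_1+w_2$ at a pure Nash equilibrium (NE). The *empirical game* replaces $R_e$ by the average loss $\hat R_e$ over $N$ independent samples, drawn independently in the two environments.

**Assumption 1. Invariant linear mechanism.** The features are $X_e=(X_e^1,X_e^2)\in\mathbb R^p\times\mathbb R^q$ with $q\ge0$, and
$$Y_e=\gamma^{\mathsf T}X_e^1+\xi_e .$$
The noise $\xi_e$ is independent of $X_e^1$ and has variance $\sigma_e^2>0$. All variables are centered with finite fourth moments, and $X_e$ has positive definite covariance. For each $i$, $0<|\gamma_i|\le w^{\sup}$.

**Assumption 2. Spurious correlations change sign.** The vectors $c_e=\mathbb E[X_e^2\xi_e]$ satisfy $c_{1j}c_{2j}<0$ for every $j$.

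The spurious features $X_e^2$ may be confounded or anti-causal. For confounder-only models, Assumption 2 is the exact recovery condition of [1, Proposition 4].

We write $\Sigma_e$ for the covariance of the causal features $X_e^1$, and set
$$M=\Sigma_2\Sigma_1^{-1},\qquad \sigma^2=(\sigma_1^2,\sigma_2^2)^{\mathsf T}.$$
A *P-matrix* is a matrix whose principal minors are all positive. Let $g_e$ be half the gradient of the risk of player $e$, population or empirical according to the game.

**Proposition 1.** *Every equilibrium predictor satisfies $\bar w_i\,g_{ei}(\bar w)\le0$ for all $e,i$. A vector with $\|\bar w\|_\infty<2w^{\sup}$ is an equilibrium predictor if and only if, for each $i$,*

- *$\max_e\bar w_i\,g_{ei}(\bar w)=0$ when $\bar w_i\ne0$, and*
- *$g_{1i}(\bar w)\,g_{2i}(\bar w)\le0$ when $\bar w_i=0$.*

All proofs are in the Appendix. At $(\gamma,0)$ the population gradients are $g_e=(0,-c_e)$. So under Assumptions 1 and 2 the causal predictor is always a population equilibrium predictor.

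### 3.2 Nash Equilibria of the Empirical Game

Let $\mathbf X_e$ be the $N\times p$ matrix of sampled causal features and $\boldsymbol\xi_e$ the vector of sampled noise. Put $A_e=\mathbf X_e^{\mathsf T}\mathbf X_e$ and $z_e=\mathbf X_e^{\mathsf T}\boldsymbol\xi_e$. At $(\gamma+d,0)$, the causal part of $g_e$ is $(A_ed-z_e)/N$. For $s\in\{\pm1\}^p$ define
$$\mathcal L(s)=\Big\{d\in\mathbb R^p:\ \max_e\ s_i(A_ed-z_e)_i=0\ \text{ for all } i\Big\}.$$

Call an equilibrium predictor *faithful* if its spurious coefficients vanish and $0<\operatorname{sgn}(\gamma_i)\,\bar w_i<2w^{\sup}$ for all $i\le p$. By Proposition 1, it then equals $(\gamma+d,0)$ with $d\in\mathcal L(\operatorname{sgn}\gamma)$.

Each coordinate of such a $d$ satisfies the normal equation of one environment. An *assignment* is a set $S\subseteq\{1,\dots,p\}$, which gives $S_1=S$ to the first environment and $S_2=S^c$ to the second. With $P_1,P_2$ the corresponding coordinate projections, write
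$$A_S=P_1A_1+P_2A_2,\qquad z_S=P_1z_1+P_2z_2,\qquad d_S=A_S^{-1}z_S,$$
and define $\Sigma_S$ in the same way.

**Proposition 2.** *Suppose every $A_S$ is invertible. For almost every $(z_1,z_2)$ and every function $\varphi$,*
$$\sum_{s}\ \sum_{d\in\mathcal L(s)}\varphi(d)=\sum_S\varphi(d_S).$$

Thus there is one solution per sign pattern on average. If one pattern has several solutions, another has none. The identity also leads to the matrix that governs the risk:
$$V_{ef}(S)=\operatorname{tr}\big(\Sigma_e\Sigma_S^{-1}P_f\Sigma_fP_f\Sigma_S^{-\mathsf T}\big),\qquad V=2^{-p}\sum_SV(S)\in\mathbb R^{2\times2}.$$
Writing $M[I]$ for a principal submatrix, we have
$$\det\Sigma_S=\det\Sigma_1\cdot\det M[S^c],\tag{1}$$
so $V$ is well defined when $M$ is a P-matrix.

### 3.3 Consistency in Fixed Dimension

Let $E_N(\delta)$ be the event that the empirical game has an equilibrium predictor within distance $\delta$ of $(\gamma,0)$.

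**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $N\to\infty$.*

*(a) If $M$ is a P-matrix and $\delta$ is small, then with probability tending to one there is exactly one equilibrium predictor within distance $\delta$ of $(\gamma,0)$. It has the form $(\gamma+d,0)$, and $\sqrt N d$ converges in law to a vector $D_s$, where $s=\operatorname{sgn}\gamma$. Moreover,*
$$2^{-p}\sum_s\mathbb E\big[D_s^{\mathsf T}\Sigma_eD_s\big]=(V\sigma^2)_e .$$

*(b) If $M$ is not a P-matrix, there is a sign pattern $s$, depending only on $\Sigma_1,\Sigma_2$, such that whenever $\operatorname{sgn}\gamma=s$,*
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(E_N(\delta)\big)\le\tfrac12 .$$

In case (b), no rule for selecting an equilibrium is consistent, whatever the fixed radius $w^{\sup}$. The next proposition shows that the whole signal can be lost.

**Proposition 3.** *Suppose Assumption 1 holds with $q=0$, $\gamma=(1,1)$ and, for some $K>4$,*
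$$\Sigma_1=\begin{pmatrix}1&-2\\-2&K\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}K&-2\\-2&1\end{pmatrix}.$$
*The equilibrium predictors of the population game are $\gamma$ and $0$. With probability at least $1/2-o(1)$, the only equilibrium predictor of the empirical game is $0$.*

**Remark.** This example has no spurious features, and the correlation $-2/\sqrt K$ can be arbitrarily small. It satisfies the hypotheses of Theorems 2 and 3 of [1]. The second population equilibrium shows that the uniqueness asserted in the former needs an extra hypothesis. The algorithm of [1] still outputs $\gamma$ when it is run on population risks.

### 3.4 Sample Size in High Dimension

We now take covariances for which the game is consistent and ask how many samples it needs.

**Assumption 3. Proportional regime.** Assumption 1 holds with $q=0$, Gaussian features, and Gaussian noise of fixed variances. As $p\to\infty$, we have $N/p\to\alpha\in(1,\infty)$ and $V/N\to G$. The matrix $M$ is a P-matrix, and for a constant $L$,
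$$\|\Sigma_e\|\le L,\qquad \|\Sigma_S^{-1}\|\le L,\qquad |\gamma_i|\ge1/L\qquad\text{for all } e,\ S,\ i .$$
The magnitudes $|\gamma_i|$ are deterministic. The vector $s=\operatorname{sgn}\gamma$ is uniform and independent of the features and noise.

Since $\alpha>1$, least squares on either environment alone has bounded risk. We write $\operatorname{spr}$ for the spectral radius. *With overwhelming probability* means with probability at least $1-e^{-cp}$ for some $c>0$ and all large $p$.

**Theorem 2.** *Suppose Assumption 3 holds, and fix $\varepsilon,T>0$.*

*(a) If $\operatorname{spr}G<1$, then with overwhelming probability there is exactly one faithful equilibrium predictor $\bar w$, and*
$$\Big\|\big(R_1(\bar w),R_2(\bar w)\big)^{\mathsf T}-(I-G)^{-1}\sigma^2\Big\|\le\varepsilon .$$

*(b) If $\operatorname{spr}G\ge1$, then with overwhelming probability no faithful equilibrium predictor has risk at most $T$ in either environment.*

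**Casewise analysis of the threshold $N^*=\operatorname{spr}V$.** In the two cases below, the conditions on $M$ and $\Sigma_S$ hold whenever the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/L,L]$.

- **Uncorrelated features.** If both covariances are diagonal, then $V_{ef}(S)=\operatorname{tr}(P_f\Sigma_e\Sigma_f^{-1})$. Hence $V_{ef}=\frac12\operatorname{tr}(\Sigma_e\Sigma_f^{-1})$ and
$$N^*=\tfrac12\Big(p+\sqrt{\operatorname{tr}M\cdot\operatorname{tr}M^{-1}}\Big).\tag{2}$$
Changing the sign of a feature preserves its law, so here the theorem also holds for every fixed sign pattern.

- **No covariate shift.** If $\Sigma_1=\Sigma_2=\Sigma$, the average of $P_f\Sigma P_f$ over $S$ is $(\Sigma+\operatorname{diag}\Sigma)/4$. All entries of $V$ are then equal, and
$$N^*=\tfrac12\Big(p+\sum_i\Sigma_{ii}(\Sigma^{-1})_{ii}\Big).\tag{3}$$
The summands are the classical variance inflation factors. For $\sigma_1=\sigma_2$, the risk is asymptotically $\sigma_1^2N/(N-N^*)$.

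**Remark.** The set $\mathcal L(s)$ depends only on the causal features and the noise. Hence every conclusion of Theorem 2 except existence persists when arbitrary spurious features are added. When $q=0$, an equilibrium that is not faithful is at distance at least $\min_i|\gamma_i|$ from $\gamma$. So in case (b), *every* equilibrium has diverging risk if $\min_i|\gamma_i|\to\infty$.

### 3.5 Learning NE of a Penalized Game

These failures arise because disagreements of order $N^{-1/2}$ push the players to the boundary. We therefore charge the players for disagreeing. In the *penalized game*, player $e$ minimizes
$$\hat R_e(w_1+w_2)+\lambda\|w_1-w_2\|^2\quad\text{over } w_e\in\mathcal W.$$

> **Algorithm 1: Penalized best response learning.** Start from $w_1=w_2=0$. In each round, replace $w_1$ and then $w_2$ by its best response in the penalized game.

For $\lambda=0$ this is the algorithm of [1]. Let $\hat\gamma$ be the pooled least squares estimator of an oracle that knows which features are causal.

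**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $N\to\infty$ with $\lambda\to0$ and $\lambda\sqrt N\to\infty$. The following hold with probability tending to one.*

*(a) The penalized game has an NE with $w_1+w_2=(\hat\gamma,0)$.*

*(b) If each spurious feature is uncorrelated with all other features, as in [1], and $w^{\sup}>\|\gamma\|_2$, then Algorithm 1 converges to this NE.*

No condition on $M$ is needed.

## 4 Examples

The table evaluates (2) and (3) for three designs. The entries are exact consequences of these formulas, not simulations. In each design, least squares on a single environment has threshold $p$.

| Causal features | Threshold $N^*$ | Instance |
|---|---|---|
| Identity covariance in both environments | $p$ | |
| Independent, with variance ratio $K$ for half and $1/K$ for the rest | $p(K+1)^2/(4K)$ | $\approx25.5\,p$ at $K=100$ |
| No shift, independent pairs with correlation $r$ | $\frac p2\big(1+\frac1{1-r^2}\big)$ | $\approx25.6\,p$ at $r=0.99$ |

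In the first design with equal noise variances, playing the game is asymptotically as accurate as discarding one environment. The second design shows that uncorrelated features can require arbitrarily many samples per feature. The third shows the same for two identically distributed environments.

## 5 Conclusion

The causal equilibrium of C-LRG rests on a tie that sampling breaks. We characterized when it survives, found how many samples it needs, and gave a penalty that restores consistency. Theorem 2 concerns faithful equilibria and makes no claim about learning dynamics. Convergence of best responses down to $N^*$, non-Gaussian designs, and more than two environments remain open.

## 6 Appendix

Unmarked norms are Euclidean or operator norms. Inequalities between vectors are componentwise.

### 6.1 Proposition 1

By convexity, a profile is an NE if and only if $w_{ei}=-w^{\sup}\operatorname{sgn}g_{ei}(\bar w)$ whenever $g_{ei}(\bar w)\ne0$.

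Consider an NE. If $\bar w_i>0$, neither player is at $-w^{\sup}$, so both gradients are nonpositive. If also $\bar w_i<2w^{\sup}$, they are not both negative. The case $\bar w_i<0$ is symmetric. If $\bar w_i=0$, the gradients cannot have the same strict sign.

Conversely, suppose the conditions hold. If $\bar w_i\ne0$, choose $e$ with $g_{ei}=0$, give the other player $w^{\sup}\operatorname{sgn}\bar w_i$, and give $e$ the remainder. If $\bar w_i=0$, give $w^{\sup}$ to a player with the smaller gradient and $-w^{\sup}$ to the other. This is an NE. ∎

### 6.2 Proposition 2

Every element of every $\mathcal L(s)$ equals some $d_S$. For $i\notin S_e$, the vector $d_S$ does not depend on $z_{ei}$. Hence, outside finitely many hyperplanes, $(A_ed_S-z_e)_i\ne0$ for all $S$, $e$ and $i\notin S_e$. The $d_S$ are then distinct. Each lies in exactly one $\mathcal L(s)$, obtained by taking $s_i$ opposite in sign to this nonzero number. ∎

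### 6.3 Theorem 1

Let $s=\operatorname{sgn}\gamma$ and take $\delta<\min_i|\gamma_i|$ small. With probability tending to one, the spurious components of $g_e$ have the signs of $-c_e$ throughout the $\delta$-ball around $(\gamma,0)$. By Proposition 1 and Assumption 2, the equilibrium predictors in this ball are then exactly the $(\gamma+d,0)$ with $d\in\mathcal L(s)$ and $\|d\|\le\delta$.

**Part (a).** Put $\Delta=\operatorname{diag}(s)$ and $u_e=-\Delta(A_ed-z_e)$. Then $d\in\mathcal L(s)$ means
$$u_1,u_2\ge0,\qquad u_1^{\mathsf T}u_2=0,\qquad u_2=\Delta A_2A_1^{-1}\Delta\,u_1+\Delta(z_2-A_2A_1^{-1}z_1).$$
A complementarity problem of this form has exactly one solution if its matrix is a P-matrix [10]. This holds with probability tending to one, since $A_2A_1^{-1}\to M$ and conjugation by $\Delta$ preserves principal minors.

The solution is continuous in the data, because it is unique, is locally bounded (it is one of the $d_S$), and is defined by a closed condition. The vector $\sqrt Nd$ is the solution for the data $(A_e/N,\ z_e/\sqrt N)$. These converge in law to $(\Sigma_e,\zeta_e)$, with independent $\zeta_e\sim\mathcal N(0,\sigma_e^2\Sigma_e)$. This gives the limit $D_s$, and in particular $\|d\|\le\delta$ with probability tending to one. Proposition 2 applied to $(\Sigma_e,\zeta_e)$ gives the risk formula, since $\zeta_S$ has covariance $\sum_f\sigma_f^2P_f\Sigma_fP_f$.

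**Part (b).** Choose $I$ with $\det M[I]\le0$. Then $M^{\mathsf T}[I]$ has a real eigenvalue $-\mu\le0$. Let $y_2$ be an eigenvector padded with zeros, and put $y_1=-M^{\mathsf T}y_2$. On $I$ we have $y_1=\mu y_2$, so $y_{1i}y_{2i}\ge0$ for all $i$. We can therefore choose $s$ such that
$$s_iy_{ei}\ge0\ \text{ for all } e,i,\qquad \Sigma_1y_1+\Sigma_2y_2=0.\tag{4}$$

Every $d\in\mathcal L(s)$ satisfies $\sum_ey_e^{\mathsf T}(A_ed-z_e)\le0$. Equivalently, $J_N\ge U_N^{\mathsf T}d$, where
$$J_N=N^{-1/2}\sum_ey_e^{\mathsf T}z_e,\qquad U_N=N^{-1/2}\sum_eA_ey_e .$$
The variable $J_N$ converges to a nondegenerate centered Gaussian. By (4), $U_N$ is centered, so its second moment is bounded. Hence
$$\mathbb P(E_N(\delta))\le\mathbb P\big(J_N\ge-\sqrt\delta\big)+\mathbb P\big(\|U_N\|>\delta^{-1/2}\big)+o(1).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

### 6.4 Proposition 3

With $d=\bar w-\gamma$, the population gradients are
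$$g_1=(d_1-2d_2,\ Kd_2-2d_1),\qquad g_2=(Kd_1-2d_2,\ d_2-2d_1).$$
Suppose $\bar w\ne0$ satisfies $\bar w_ig_{ei}\le0$ for all $e,i$. Up to swapping both the features and the environments, there are three cases.

- If $\bar w_1,\bar w_2>0$, all four gradient components are nonpositive. Since $g_{11}+g_{22}=-(d_1+d_2)$ and $g_{12}+g_{21}=(K-2)(d_1+d_2)$, they all vanish, so $\bar w=\gamma$.
- If $\bar w_1>0\ge\bar w_2$, then $g_{11}=\bar w_1-2\bar w_2+1>0$, a contradiction.
- If $\bar w_1<0$ and $\bar w_1\le\bar w_2\le0$, then $g_{21}\le(K-2)d_1<0$, a contradiction.

The empirical gradients converge uniformly on the compact set $2\mathcal W$. So for each $\delta>0$, with probability tending to one, all empirical equilibrium predictors lie within $\delta$ of $\{0,\gamma\}$.

At zero, $g_1=(1,2-K)$ and $g_2=(2-K,1)$ have strictly opposite signs. By Proposition 1, zero is an equilibrium predictor and is the only one in a fixed neighborhood. This holds for the population game and, with probability tending to one, for the empirical game.

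Finally, $y_1=(2K-2,\,3)$ and $y_2=(0,\,K-4)$ satisfy (4) with $s=(1,1)$. So the bound of Theorem 1(b) applies near $\gamma$. ∎

### 6.5 Theorem 2

We use the following standard results.

- **(T1) Wishart decomposition** [18, Theorem 3.2.10]. Let $(\mathbf X,r)$ have $n>p$ independent, identically distributed, nondegenerate centered Gaussian rows in $\mathbb R^{p+1}$. Put $b=\mathbf X^{\mathsf T}r$ and $\omega=\|r\|^2$. Then $\mathbf X^{\mathsf T}\mathbf X-bb^{\mathsf T}/\omega$ is independent of $(b,\omega)$. It is Wishart with $n-1$ degrees of freedom, and its covariance parameter is that of a row of $\mathbf X$ conditioned on $r$.
- **(T2) Hypercontractivity** [19, Chapter 5]. A polynomial $F$ of degree at most $k$ in standard Gaussians satisfies $\|F\|_{L^2}\le3^k\|F\|_{L^1}$.
- **(T3) Lévy's inequality** [20]. On a product of two unit spheres of dimension at least $p$, a 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2p}$.
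- **(T4) Prékopa's inequality** [21]. A log-concave density satisfies $\pi((1-\theta)K+\theta D)\ge\pi(K)^{1-\theta}\pi(D)^\theta$ for convex sets $K,D$ and $0<\theta<1$.
- **(T5) Gaussian singular values** [22]. The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

The first three lemmas concern a fixed assignment $S$. They allow $N_e$ samples in environment $e$, where $N\le N_e\le C_0p$ for an arbitrary fixed $C_0$. The constants $c,C$ do not depend on $p$, $S$ or $N_e$, and $p$ is large.

Put $a_e=|S_e|$, and change coordinates by
$$y_e=\Sigma_e[S_e]^{-1/2}(\Sigma_ed)_{S_e}\in\mathbb R^{a_e}.$$
Write $y=(y_1,y_2)$ and $d=By$. Both $B$ and $B^{-1}$ have bounded norm. Let $Q_e(y)=d^{\mathsf T}\Sigma_ed$ and $Q=(Q_1,Q_2)$, so that $c\|y\|^2\le Q_e(y)\le C\|y\|^2$.

For $t\in(0,\infty)^2$, let $\pi_t$ be the law of $(\sqrt{t_1}\theta_1,\sqrt{t_2}\theta_2)$. Here $\theta_1,\theta_2$ are independent, and $\theta_e$ consists of $a_e$ coordinates of a uniform unit vector in $\mathbb R^{N_e+1}$. The density is log-concave:
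$$\pi_t(y)=c_0\prod_et_e^{-a_e/2}\big(1-\|y_e\|^2/t_e\big)_+^{(N_e-a_e-1)/2},$$
where $c_0$ does not depend on $t$. Consequently,
$$\pi_t(y)\le\prod_e(t'_e/t_e)^{a_e/2}\ \pi_{t'}(y)\qquad\text{for } t\le t'.\tag{5}$$

Let $G^S_{ef}=V_{ef}(S)/N_f$, a nonnegative matrix with bounded entries. Under $\pi_t$, the mean of $Q_e$ is $\sum_ft_fV_{ef}(S)/(N_f+1)$, and $By$ is centered. So for each fixed $\varepsilon>0$, (T3) gives, uniformly in $t$,
$$\pi_t\big(\|Q-G^St\|>\varepsilon\|t\|\big)+\pi_t\big(\|By\|_\infty>\varepsilon\|t\|^{1/2}\big)\le e^{-cp}.\tag{6}$$

**Lemma 1.** *Let the noise variances be any $v\in(0,\infty)^2$, and put $\rho(y)=v+Q(y)$. The density of $B^{-1}d_S$ is $Z\,h(y)\,\pi_{\rho(y)}(y)$, where $Z$ depends on neither $y$ nor $v$, and*
$$p^{-C}\min_e(v_e/\rho_e)^4\le h(y)\le p^{C}\max_e(v_e/\rho_e)^{1/2}.$$

*Proof.* Fix $d=By\ne0$. Put $r_e=\boldsymbol\xi_e-\mathbf X_ed$, whose entries have variance $\rho_e$. Let
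$$b_e=\mathbf X_e^{\mathsf T}r_e=z_e-A_ed,\qquad \omega_e=\|r_e\|^2,\qquad A'_e=A_e-b_eb_e^{\mathsf T}/\omega_e .$$

The Gram matrices of $(\mathbf X_e,\boldsymbol\xi_e)$ have Wishart densities. Substitute $z_S=A_Sd$, which has Jacobian $|\det A_S|$. Then replace $\boldsymbol\xi_e$ by $r_e$, which acts linearly on Gram matrices with determinant one. This expresses the density of $d_S$ at $d$ as the integral of $|\det A_S|$ against the Wishart densities for $(\mathbf X_e,r_e)$, over the slice $P_1b_1=P_2b_2=0$.

On this slice $A_S=A'_S$. By (T1), the integral factors as
$$\kappa_1\kappa_2\ \mathbb E|\det A'_S| .$$
Here $\kappa_e$ is the density of $(b_e)_{S_e}$ at zero. The $A_e'$ are independent Wishart matrices with $N_e-1$ degrees of freedom and covariances $\Sigma'_e=\Sigma_e-\Sigma_edd^{\mathsf T}\Sigma_e/\rho_e$.

**The factors $\kappa_e$.** Condition on $x=\omega_e/\rho_e\sim\chi^2_{N_e}$. Then $\Sigma_e[S_e]^{-1/2}(b_e)_{S_e}$ is Gaussian with mean $-xy_e$ and covariance $x(\rho_eI-y_ey_e^{\mathsf T})$. With $\beta=\|y_e\|^2/\rho_e<1$, its density at zero is
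$$(2\pi x\rho_e)^{-a_e/2}(1-\beta)^{-1/2}\exp\Big(-\frac{x\beta}{2(1-\beta)}\Big).$$
Averaging over $x$ gives a constant times $\rho_e^{-a_e/2}(1-\beta)^{(N_e-a_e-1)/2}$. Hence $\kappa_1\kappa_2$ equals $\pi_{\rho(y)}(y)$ times a constant that does not depend on $y$ or $v$.

**The determinant.** Put $m_e=\Sigma_ed/\sqrt{Q_e}$ and $\nu_e=\sqrt{v_e/\rho_e}\le1$. Then
$$\Sigma'_e=(\Sigma_e-m_em_e^{\mathsf T})+\nu_e^2m_em_e^{\mathsf T}.$$
So $A'_e$ can be realized as the Gram matrix of $U_e+\nu_e\zeta_em_e^{\mathsf T}$. Here $U_e$ has independent Gaussian rows of covariance $\Sigma_e-m_em_e^{\mathsf T}$, and $\zeta_e\in\mathbb R^{N_e-1}$ is an independent standard Gaussian vector.

Given $U_1,U_2$, write $\det A'_S=F(\nu_1\zeta_1,\nu_2\zeta_2)$. The polynomial $F$ has degree at most eight, since the $\zeta_e$ perturb the matrix by a term of rank at most four whose entries have degree at most two. Also $F(0)=0$, since $U_ed=0$.

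Let $|F|$ denote the sum of the absolute values of the coefficients. For polynomials of degree at most eight in $O(p)$ variables,
$$p^{-C}|F|\le\mathbb E|F(\zeta)|\le C|F| .$$
For the lower bound, expand in Hermite polynomials. There are at most $p^C$ terms, and by (T2) each orthonormal coefficient is at most $3^8\,\mathbb E|F(\zeta)|$ in absolute value.

Scaling the variables by $\nu_1,\nu_2$ multiplies each nonconstant coefficient by a number between $\min_e\nu_e^8$ and $\max_e\nu_e$. After averaging over $U_1,U_2$, the stated bounds therefore hold for
$$h=\mathbb E|F(\nu_1\zeta_1,\nu_2\zeta_2)|\ \big/\ \mathbb E|F(\zeta_1,\zeta_2)| .$$
The denominator is the expected absolute determinant for the original covariances $\Sigma_1,\Sigma_2$. It is positive and depends on neither $d$ nor $v$, so we absorb it into $Z$. ∎

**Lemma 2.** *Let $\rho$ be the vector of the two risks of $\gamma+d_S$.*

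*(a) Fix $\eta,\varepsilon>0$. If $\operatorname{spr}G^S\le1-\eta$, then with overwhelming probability $\|\rho-(I-G^S)^{-1}\sigma^2\|\le\varepsilon$ and $\|d_S\|_\infty\le\varepsilon$.*

*(b) For each $T$ there is $\eta>0$ such that, if $\operatorname{spr}G^S\ge1-\eta$, then $\|\rho\|>T$ with overwhelming probability.*

*Proof.* We have $\rho=\sigma^2+Q(y)$ with $y=B^{-1}d_S$. For $t$ in the grid $\{e^{j/p}:j\in\mathbb Z\}^2$, define the cell
$$\mathcal C_t=\{y:\ e^{-1/p}t<\sigma^2+Q(y)\le t\}.$$
Nonempty cells have $t\ge\sigma^2$ and $c\le t_1/t_2\le C$. Lemma 1 and (5) give, for every Borel set $E$,
$$\mathbb P(y\in E\cap\mathcal C_t)\le p^CZ\,\|t\|^{-1/2}\,\pi_t(E\cap\mathcal C_t),\qquad\sum_{t:\,\mathcal C_t\ne\emptyset}\|t\|^{-1/2}\le Cp^2 .\tag{7}$$

**Bounding $Z$.** Let $\tau=\frac12\min_e\sigma_e^2$. We claim that, for $t\ge\sigma^2$ in a fixed bounded set,
$$Z\,\pi_t(Q\le t-\tau)\le p^C .\tag{8}$$
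The set $\{Q\le t-\tau\}$ is covered by the $O(p^2)$ sets
$$E_v=\{t\le v+Q\le t+1/p\},\qquad v\in p^{-1}\mathbb Z^2\cap[\tau,C]^2 .$$
Apply Lemma 1 with noise variances $v$. By (5), the resulting density is at least $p^{-C}Z\pi_t$ on $E_v$. It integrates to one, so $Z\pi_t(E_v)\le p^C$. Summing over $v$ proves (8).

**Part (a).** The matrix $(I-G^S)^{-1}$ is nonnegative, and it is bounded because $\det(I-G^S)\ge\eta^2$. Put $t^*=(I-G^S)^{-1}\sigma^2$. Since $G^St^*=t^*-\sigma^2$, (6) gives $\pi_{t^*}(Q\le t^*-\tau)\ge1/2$. Hence $Z\le p^C$ by (8).

Suppose $\mathcal C_t$ contains a point with $\|\rho-t^*\|>\varepsilon$. Then $\|t-t^*\|\ge c\|t\|$, and so
$$\|t-\sigma^2-G^St\|=\|(I-G^S)(t-t^*)\|\ge c\|t\| .$$
On $\mathcal C_t$ we have $Q=t-\sigma^2+O(\|t\|/p)$, so (6) gives $\pi_t(\mathcal C_t)\le e^{-cp}$. On the remaining nonempty cells $t$ is bounded, and (6) gives $\pi_t(\|By\|_\infty>\varepsilon)\le e^{-cp}$. Now sum using (7).

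**Part (b).** Only nonempty cells with $\|t\|\le2T$ matter. Take $\eta=\tau/(2T)$. A nonnegative matrix satisfies $\operatorname{spr}G^S\le\max_e(G^St)_e/t_e$. So for some $e$,
$$(G^St)_e\ge t_e-\tau\ge t_e-\sigma_e^2+\tau .$$
The convex set $K=\{Q\le t-\sigma^2\}$ contains $\mathcal C_t$, and by (6) it has $\pi_t(K)\le e^{-cp}$.

Let $D$ be the support of $\pi_t$. It is convex, and $Q\le C$ on it. By convexity of $Q_1,Q_2$, there is a constant $\theta\in(0,1)$ such that
$$(1-\theta)K+\theta D\subseteq\{Q\le t-\tau\}.$$
Then (T4) and (8) give $Z\pi_t(K)^{1-\theta}\le p^C$. Hence $Z\pi_t(K)\le p^Ce^{-c\theta p}$, and (7) finishes the proof. ∎

**Lemma 3.** *Under the hypothesis of Lemma 2(a), adding one independent sample to either environment leaves the sign of $\det A_S$ unchanged with overwhelming probability.*

*Proof.* The determinant is a nonzero polynomial in the data, so it is almost surely nonzero.

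**The least singular value of $A_S$ exceeds one.** By (T5), $A_e\succeq cpI$ for both $e$ with overwhelming probability. On this event, $z_S$ is Gaussian given the features, with covariance at least $cpI$. If a unit vector $u$ has $\|A_S^{\mathsf T}u\|\le1$, then $\|d_S\|\ge|u^{\mathsf T}z_S|$. This exceeds $c\sqrt p$ with conditional probability at least $1/2$. By Lemma 2(a), such a $u$ exists with probability at most $e^{-cp}$.

**One sign dominates.** Let $\mathbf X'_e$ be independent copies of $\mathbf X_e$, and consider the standard Gaussian rotation $\mathbf X_e\cos\phi+\mathbf X'_e\sin\phi$ for $0\le\phi\le\pi/2$. Its law does not depend on $\phi$. With overwhelming probability, $A_S(\phi)$ is $Cp$-Lipschitz in $\phi$, by (T5), and has least singular value above one on a grid of mesh $p^{-2}$. It is then invertible for every $\phi$. So two independent copies of $\det A_S$ have the same sign with overwhelming probability. It follows that one deterministic sign occurs with overwhelming probability.

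**The dominant sign does not change.** Adding a sample can only decrease the entries of $G^S$, so there is a dominant sign afterwards too. Suppose the sample is added to environment 1. Let $A$ be the new matrix $A_S$, and let $x_1,\dots,x_{N_1+1}$ be that environment's feature vectors. The matrix determinant lemma gives
$$\sum_k\frac{\det(A-P_1x_kx_k^{\mathsf T})}{\det A}=N_1+1-\operatorname{tr}(A^{-1}P_1A)=N_1+1-|S|>0 .$$
So some ratio is positive. By exchangeability, the last ratio is positive with probability at least $1/(N_1+1)$. This would be impossible if the two dominant signs differed. ∎

Say that a pair $(A_1,A_2)$ *blocks* $s$ if some $d\ne0$ satisfies $\max_es_i(A_ed)_i=0$ for all $i$. This requires some $A_S$ to be singular. The next lemma is the usual homotopy argument for complementarity problems [9, 12].

**Lemma 4.** *Suppose a continuous path joins $(A_1,A_2)$ to a pair $(A,A)$ with $A$ positive definite, and no pair on the path blocks $s$. Then $\mathcal L(s)\ne\emptyset$ for all $z_1,z_2$.*

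*Proof.* Along the path, consider the maps $H(d)_i=s_i\max_es_i(A_ed-z_e)_i$. By compactness and positive homogeneity, $\|H(d)\|\ge c'\|d\|-C'$ uniformly along the path, for some $c'>0$ and $C'$. So the Brouwer degree of $H$ on a large ball is constant. At the endpoint, $H(d)$ is $Ad$ plus a constant vector, which has degree one. Hence the initial map has a zero. ∎

**Proof of Theorem 2.** Moving one index into or out of $S$ changes each of $P_f$ and $\Sigma_S^{-1}$ by a matrix of rank at most one and bounded norm. So it changes $V(S)$ by $O(1)$. Fix a small $\eta'>0$, and call $S$ *typical* if $\|V(S)/N-G\|\le\eta'$. By the bounded differences inequality [20], a uniform $S$ is typical with overwhelming probability.

The data $(A_e,z_e)$ are independent of $s$, and $(z_1,z_2)$ has a density given the features. So Proposition 2 gives, for every Borel set $E$,
$$\mathbb E\,|\mathcal L(s)\cap E|=2^{-p}\sum_S\mathbb P(d_S\in E).\tag{9}$$
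The two risks of any predictor are within a constant factor of each other. Part (b) therefore follows from (9) and Lemma 2(b).

Now suppose $\operatorname{spr}G<1$. By (9) and Lemma 2(a), with overwhelming probability every $d\in\mathcal L(s)$ has the asserted risks and satisfies $\|d\|_\infty<1/L$. By Proposition 1, each such $d$ gives a faithful equilibrium predictor. Also, (9) gives $\mathbb E|\mathcal L(s)|=1$, and hence
$$\mathbb P(|\mathcal L(s)|\ge2)\le\mathbb P(\mathcal L(s)=\emptyset).$$
It remains to prove existence. We apply Lemma 4 to a path with three stages.

1. Add independent samples one at a time until each environment has $N'=\lfloor C_0p\rfloor$. A new sample $x$ enters along the segment $A_e+\theta xx^{\mathsf T}$, $0\le\theta\le1$.
2. Move linearly to $(N'\Sigma_1,N'\Sigma_2)$.
3. Move linearly to $(N'\Sigma_1,N'\Sigma_1)$.

By (T5), we can choose $C_0$ so that $\|A_e/N'-\Sigma_e\|<1/(2L)$ at the end of stage 1 with overwhelming probability. Then every $A_S$ is invertible in stage 2. The same holds in stage 3 by (1), because $(1-\theta)M+\theta I$ is a P-matrix. So only stage 1 can block $s$.

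Call a pair of symmetric matrices *degenerate* if some $d\ne0$ makes at least $p+1$ of the $2p$ numbers $(A_ed)_i$ vanish. For fixed $d$ these are independent linear conditions, and the direction of $d$ has $p-1$ degrees of freedom. So degenerate pairs form a semialgebraic set of codimension at least two, and its sum with any fixed line is a null set. Each segment in stage 1 starts from a pair that has a density and is independent of the segment's direction. Hence stage 1 almost surely contains no degenerate pair.

Suppose a nondegenerate pair blocks $s$ through $d$. For each $i$, exactly one of $(A_1d)_i$ and $(A_2d)_i$ vanishes. This defines an $S$ with $A_Sd=0$. The kernel of $A_S$ is a line, since otherwise one more number could be made to vanish. The signs of the nonzero numbers determine $s$. So each singular $A_S$ blocks at most two sign patterns.

On each segment, $\det A_S$ is affine in $\theta$ and almost surely nonzero at the endpoints. It vanishes once if its sign changes, and never otherwise. Since $s$ is uniform and independent of the path,
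$$\mathbb P(s\text{ is blocked in stage 1})\le2\sum_{\text{segments}}2^{-p}\sum_S\mathbb P(\det A_S\text{ changes sign}).$$
There are $O(p)$ segments. Along all of them $G^S\le V(S)/N$ entrywise, so Lemma 3 applies to every typical $S$. The right side is therefore exponentially small, and Lemma 4 completes the proof. ∎

### 6.6 Theorem 3

Let $f$ denote the opponent of $e$. Half the gradient of the penalized loss is $g_e(\bar w)+\lambda(w_e-w_f)$. All assertions below hold on an event whose probability tends to one.

**Part (a).** Let $\hat g_e$ be the causal part of $g_e(\hat\gamma,0)$. Then $\hat g_1+\hat g_2=0$ and $\hat g_e=O_{\mathbb P}(N^{-1/2})$. Define
$$u_e^\dagger=\tfrac12\big(\hat\gamma-\hat g_e/\lambda\big),\qquad w_e^\dagger=\big(u_e^\dagger,\ w^{\sup}\operatorname{sgn}c_e\big).$$
These strategies are feasible because $u_e^\dagger\to\gamma/2$ in probability, and they sum to $(\hat\gamma,0)$. The causal gradients vanish, since $\lambda(u_e^\dagger-u_f^\dagger)=-\hat g_e$. The spurious half-gradients are $-c_e+o_{\mathbb P}(1)$, so the optimality conditions at the boundary hold as well.

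**Part (b).** First consider the population game with $\lambda=0$. Its best responses separate into the causal block and the individual spurious coordinates. The causal parts stay at $\gamma$ and $0$ from the first round onward.

On a spurious coordinate, the least squares coefficients $w^*_{ej}$ have the opposite signs of $c_{1j}$ and $c_{2j}$. A move gives $w_{ej}$ the sign of $c_{ej}$ and the magnitude $\min(|w^*_{ej}|+|w_{fj}|,\ w^{\sup})$. So after a fixed number of rounds the profile is stationary at
$$w_1=(\gamma,\ w^{\sup}\operatorname{sgn}c_1),\qquad w_2=(0,\ w^{\sup}\operatorname{sgn}c_2).$$

Best responses are continuous in the coefficients of a strictly convex quadratic loss. So through one further round, Algorithm 1 stays within $o_{\mathbb P}(1)$ of this population run. In that round the spurious half-gradients are $-c_e+o_{\mathbb P}(1)$, which forces the spurious parts to equal $w^{\sup}\operatorname{sgn}c_e$ exactly. The causal parts $u_e$ then satisfy
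$$\|u_e-u_e^\dagger\|=\|\gamma\|/2+o_{\mathbb P}(1)<w^{\sup}/2 .$$

We show that both properties persist. Keep the spurious part of $w_e$, and choose $u_e$ to make the causal gradient vanish. With $\hat\Sigma_e=A_e/N$, this gives
$$u_e-u_e^\dagger=-(\hat\Sigma_e+\lambda I)^{-1}(\hat\Sigma_e-\lambda I)\,(u_f-u_f^\dagger).\tag{10}$$
This is a Peaceman–Rachford step [23], and its matrix has norm less than one. Thus $\|u_e-u_e^\dagger\|<w^{\sup}/2$. Since $\|u_e^\dagger\|<w^{\sup}/2$, the choice is feasible.

The vanishing causal gradient also gives $u_1+u_2-\gamma=O_{\mathbb P}(\lambda+N^{-1/2})$, uniformly over the rounds. So the spurious half-gradients remain $-c_e+o_{\mathbb P}(1)$ uniformly, and the chosen strategy is the exact best response. By induction, (10) describes every later move, and the profile converges geometrically to $(w_1^\dagger,w_2^\dagger)$. ∎
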